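\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Weights Under a Gaussian Prior\\ From a Single Continuous Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dobriban, Fortney, Kim and Owen on optimal p-value weights under a Gaussian prior. For $J$ tests and any level $q$, it provides exactly optimal weights at a level within $1/(2J)$ of $q$, at a cost of $O(J\log J)$ per iteration. The original proof locates a switching point for each test, and then searches among the jumps of the total weight. We show that the required Lagrange multiplier is a zero of one explicit continuous function. The proof then reduces to completing a square, the intermediate value theorem, and a sort.
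\end{abstract}

\tableofcontents

\section{Introduction}

A genome-wide association study tests hundreds of thousands of variants, often with few samples. Earlier studies of related traits can indicate which variants are promising. The weighted Bonferroni method turns this information into power. It attaches a weight $w_i\ge0$ to each of the p-values $P_1,\ldots,P_J$, and rejects when $P_i\le qw_i$. If the weights are fixed in advance and sum to $J$, the chance of any false rejection is at most $Jq$.

\citet{dobriban2015} asked which weights give the most discoveries on average, when each effect size has a Gaussian prior. They named these the \emph{Bayes weights}. The objective is not concave, but they found a formula for its maximizer when $q$ is small. Their main theorem covers every $q$: the problem can be solved efficiently and exactly, once the level is moved by at most $1/(2J)$.

The difficulty in that theorem is a discontinuity. As the Lagrange multiplier falls, the best level for a single test grows smoothly and then jumps to 1. The equation saying that the weights sum to $J$ may therefore have no solution. Most of the original proof is spent on finding the jumps and working around them.

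We solve a different equation. It is built from finitely many continuous functions by taking maxima and minima, so it has no jumps. It always has a solution in $[0,1/q]$, and any solution gives the weights. This proves the full theorem, with the same bounds on the level and on the cost. We never need to know where a test jumps, or even that it jumps only once.

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:thy} states the results and the algorithm, and compares the two proofs. The supplementary material (Section~\ref{sec:proofs}) has the complete proofs.

\section{Related Work}
\label{sec:rel}

Optimal allocation of significance levels goes back to \citet{spjotvoll1972}. For known Gaussian means, the weights were computed by \citet{rubin2006} and \citet{roeder2009}. \citet{westfall1998} allowed priors on the means and solved small instances numerically. \citet{dobriban2016} handles constrained weights, but needs concave power functions.

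The closest work is \citet{dobriban2015}. Theorems~\ref{thm:small} and~\ref{thm:general} are their results, and theirs is the only proof of Theorem~\ref{thm:general} that we know. We keep two of their ideas and prove both again. One is that each term of the Lagrangian has just two candidate maximizers. The other is to switch tied tests one at a time and then rescale the level.

In optimization, \citet{everett1963} observed that a maximizer of the Lagrangian is optimal for whatever budget it uses. Bounds of Shapley--Folkman type show that separable problems are nearly convex \citep{aubin1976,udell2016}. They explain why a nearby level should exist, but rely on convex envelopes and duality, and do not supply the step count. Searching over breakpoints of the multiplier is standard in resource allocation \citep{patriksson2015}. Allocation with S-shaped returns is studied by \citet{agrali2009} and \citet{fravel2022}.

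Our function has the form of a discrete Sugeno integral \citep{sugeno1974}, of which the $h$-index is a familiar example \citep{torra2008}. That such integrals can be evaluated by sorting is classical. Our contribution is to use this form to obtain a continuous equation for the multiplier.

\section{Theoretical results}
\label{sec:thy}

\subsection{Background}

The test statistics are $T_i\sim\mathcal N(\mu_i,1)$, and the null hypotheses are $\mu_i\ge0$. The p-values are $P_i=\Phi(T_i)$, with $\Phi$ the standard normal distribution function. The prior is $\mu_i\sim\mathcal N(\eta_i,\sigma_i^2)$, and we put $\gamma_i=(1+\sigma_i^2)^{1/2}$. As in the original proof, we take $\sigma_i>0$; Section~\ref{sec:remarks} removes this restriction. Averaged over the prior, test $i$ run at level $t$ rejects with probability
\[
g_i(t)=\Phi\left\{\frac{\Phi^{-1}(t)-\eta_i}{\gamma_i}\right\}.
\]
This function is continuous and strictly increasing on $[0,1]$, with $g_i(0)=0$ and $g_i(1)=1$. The Bayes weights problem at level $q$ is
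\begin{equation}
\label{eq:problem}
\max_{w\in[0,1/q]^J}\ \sum_{i=1}^J g_i(qw_i)\quad\text{subject to}\quad\sum_{i=1}^J w_i=J.
\end{equation}
At $q=0$ we read $[0,1/q]$ as $[0,\infty)$, and all feasible weights are optimal.

We count steps as \citet{dobriban2015} do. An arithmetic operation, a comparison, or an evaluation of $\Phi$ or of an elementary function is one step. A bracketed zero of a continuous function of one variable is found by a line search. The search is charged per iteration, that is, at the cost of evaluating the function. Proposition~\ref{prop:finite} below gives a total count without this convention.

\subsection{Weights from a single equation}

For a multiplier $\lambda\ge0$, define
\begin{equation}
\label{eq:c}
\Delta_i(\lambda)=\eta_i^2+2\sigma_i^2\log(\gamma_i\lambda),\qquad
c_i(\lambda)=-\frac{\eta_i+\gamma_i\sqrt{\max\{\Delta_i(\lambda),0\}}}{\sigma_i^2},
\end{equation}
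with $\log 0=-\infty$. For $\lambda\ge1$ we have $\Delta_i>0$, and $c_i$ is the critical value $c(\eta_i,\gamma_i;\lambda)$ of \citet{dobriban2015}. The truncation at zero extends it continuously to all $\lambda\ge0$. The corresponding level is
\[
u_i(\lambda)=\Phi\{c_i(\lambda)\}\in(0,1).
\]
We state the easier result first.

\begin{theorem}[Explicit weights for small levels]
\label{thm:small}
Suppose that $0<q\le J^{-1}\sum_i u_i(1)$. Then exactly one $\lambda\ge1$ satisfies $\sum_i u_i(\lambda)=Jq$, and the weights $w_i=u_i(\lambda)/q$ solve \eqref{eq:problem}.
\end{theorem}

For larger $q$, it can pay to run some tests at level 1. The gain in the Lagrangian from raising test $i$ from level $u_i$ to level 1 is
\[
d_i(\lambda)=(1-\lambda)-\bigl[g_i\{u_i(\lambda)\}-\lambda u_i(\lambda)\bigr].
\]
If we raise the tests in a set $A$, the levels add up to $S_A(\lambda)=|A|+\sum_{i\notin A}u_i(\lambda)$. The key definition is
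\begin{equation}
\label{eq:F}
F(\lambda)=\max_{A\subseteq\{1,\ldots,J\}}\ \min\Bigl\{S_A(\lambda)-Jq,\ \min_{i\in A}d_i(\lambda)\Bigr\},
\end{equation}
where a minimum over the empty set is $+\infty$.

The sign of $F$ has a simple meaning. We have $F\ge0$ when the budget $Jq$ can be reached by raising only tests that lose nothing. We have $F\le0$ when all tests that strictly gain can be raised within the budget. At a zero both statements hold, and this is what the rounding step of Algorithm~\ref{alg} needs.

\begin{algorithm}[ht]
\caption{Bayes weights for $0<q\le1$}
\label{alg}
\begin{algorithmic}[1]
\State Find a zero $\lambda$ of $F$ in $[0,1/q]$, evaluating $F$ by the sorted formula \eqref{eq:sorted}
\State Order the tests by decreasing $d_i(\lambda)$, and let $A_m$ be the first $m$ of them
\State Choose $m\in\{0,\ldots,J\}$ so that $S_{A_m}(\lambda)$ is nearest to $Jq$
\State $x_i\gets1$ for $i\in A_m$, and $x_i\gets u_i(\lambda)$ for $i\notin A_m$
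\State \textbf{return} $q^*=J^{-1}\sum_i x_i$ and $w=x/q^*$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Weights for every level]
\label{thm:general}
For every $q\in[0,1]$, one can find in $O(J\log J)$ steps a level $q^*\in[0,1]$ with $|q^*-q|\le1/(2J)$, together with weights that solve \eqref{eq:problem} exactly at level $q^*$. For $q>0$, Algorithm~\ref{alg} does this, however it breaks ties.
\end{theorem}

In practice every line search is stopped after finitely many iterations. The next result accounts for this, uniformly in the prior means and variances. It is not used in the proofs of the theorems.

\begin{proposition}[Total cost at finite precision]
\label{prop:finite}
Let $q,\varepsilon\in(0,1]$. In $O[J\log\{2/(q\varepsilon)\}]$ steps in total, one can find $q^*\in(0,1]$ with $|q^*-q|\le1/(2J)$, and feasible weights at level $q^*$ whose average power $J^{-1}\sum_i g_i(q^*w_i)$ is within $\varepsilon$ of the maximum.
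\end{proposition}

\subsection{Comparison with the original proof}

After identifying the two candidate levels, \citet{dobriban2015} proceed in three stages. First, they show that each $d_i$ has a unique zero. For this they differentiate a local maximum with respect to $\lambda$, and reduce an endpoint inequality to the monotonicity of $x\exp(x^2/2)\Phi(x)$, with cases for the sign of $\eta_i$. Second, they solve for these $J$ zeros, group the equal ones, and describe the total weight as a monotone multivalued function. Third, they run a binary search, and give separate constructions for a budget that falls on a smooth piece and for one that falls in a jump.

Here the three stages are replaced by checking that $F(0)\ge0>F(1/q)$ and rounding once. The only calculus is the sign of one quadratic. The algorithm solves one equation instead of up to $J+1$, and it treats small levels, smooth pieces and jumps alike.

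\subsection{Practical remarks}
\label{sec:remarks}

Three further points are verified in Section~\ref{sec:pf_remarks}. \textbf{(1)} The algorithm returns $q^*=q$ unless some $d_i$ vanishes at the chosen zero. Under the condition of Theorem~\ref{thm:small}, it returns the weights of that theorem. \textbf{(2)} Theorem~\ref{thm:general} remains true if some $\sigma_i$ are zero. \textbf{(3)} The function $F$ may have corners, but the step count does not depend on allowing a line search across them. A zero can also be found in $O(J\log J)$ steps by solving only the smooth equations used in the original algorithm.

\section*{Supplementary material}

Sections~\ref{sec:pf_small} and~\ref{sec:pf_general} contain the whole proof of the two theorems. The last two subsections deal with Proposition~\ref{prop:finite} and the practical remarks.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:small} - Small levels}
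\label{sec:pf_small}

Fix $\lambda\ge0$, and let $f_i(t)=g_i(t)-\lambda t$ for $t\in[0,1]$. Thus $d_i=f_i(1)-f_i(u_i)$. Both theorems rest on the following two lemmas.

\begin{lemma}
\label{lem:lagrange}
Suppose that $x_i$ maximizes $f_i$ for each $i$, and that $q^*=J^{-1}\sum_i x_i>0$. Then $w=x/q^*$ solves \eqref{eq:problem} at level $q^*$.
\end{lemma}

\begin{proof}
The vector $w$ is feasible. For any feasible $v$, the objective equals $\sum_i f_i(q^*v_i)+\lambda Jq^*$, and $v=w$ maximizes every term.
\end{proof}

\begin{lemma}
\label{lem:two}
The function $f_i$ is maximized at $1$ if $d_i\ge0$, and at $u_i$ if $d_i\le0$. Moreover,
\begin{equation}
\label{eq:bounds}
d_i<1-\lambda\qquad\text{and}\qquad\lambda u_i<1.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$. At $t=\Phi(z)$ we have $g'(t)=\gamma^{-1}\exp\{z^2/2-(z-\eta)^2/(2\gamma^2)\}$. For $\lambda>0$, completing the square gives
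\[
2\sigma^2\gamma^2\log\{g'(t)/\lambda\}=(\sigma^2z+\eta)^2-\gamma^2\Delta,
\]
so $f'(t)$ has the sign of the right side. If $\Delta>0$, this quadratic has two roots, and the smaller is $c$. Then $f$ strictly increases on $[0,u]$, next decreases, and finally increases up to $t=1$. If $\Delta\le0$, then $f$ strictly increases on all of $[0,1]$. This is also true for $\lambda=0$, where $f=g$.

In every case the maximum of $f$ is the larger of $f(u)$ and $f(1)$, which is the first claim. Also $f(u)>f(0)=0$. Hence $d<f(1)=1-\lambda$ and $\lambda u<g(u)<1$.
\end{proof}

We now prove Theorem~\ref{thm:small}. By \eqref{eq:c}, the sum $\sum_i u_i(\lambda)$ is continuous and strictly decreasing on $[1,\infty)$. It is at least $Jq$ at $\lambda=1$ by assumption, and less than $Jq$ at $\lambda=1/q$ by \eqref{eq:bounds}. So it equals $Jq$ at exactly one $\lambda\ge1$. There every $d_i$ is negative by \eqref{eq:bounds}, so $u_i$ maximizes $f_i$. Lemma~\ref{lem:lagrange} applies with $q^*=q$. \qed

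\subsection{Proof of Theorem \ref{thm:general} - Every level}
\label{sec:pf_general}

If $q=0$, take $q^*=0$ and unit weights. From now on let $q>0$.

\subsubsection{Existence of a zero}

The functions $u_i$, $d_i$ and $S_A$ are continuous in $\lambda$. Therefore so is $F$, by \eqref{eq:F}.

At $\lambda=0$, the full set has $S_A=J\ge Jq$, and every $d_i=1-g_i(u_i)$ is positive. Thus $F(0)\ge0$. At $\lambda=1/q$, the bounds \eqref{eq:bounds} give $u_i<q$ and $d_i<0$ for all $i$. The first makes the term of the empty set negative, and the second makes all other terms negative. Thus $F(1/q)<0$. By the intermediate value theorem, $F$ has a zero in $[0,1/q]$.

\subsubsection{From the zero to the weights}

For any $\lambda$, sort the gains as $d_{(1)}\ge\cdots\ge d_{(J)}$, and put $d_{(0)}=+\infty$. Let $A_m$ contain the first $m$ tests, and let $s_m=S_{A_m}$. Adding test $i$ to a set increases $S_A$ by $1-u_i\in(0,1)$. If the last member of $A$ has rank $m$, then enlarging $A$ to $A_m$ keeps its smallest gain and does not decrease $S_A$. Hence
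\begin{equation}
\label{eq:sorted}
F(\lambda)=\max_{0\le m\le J}\ \min\{s_m-Jq,\ d_{(m)}\}.
\end{equation}

Now suppose that $F(\lambda)=0$. Let $a$ be the number of positive gains, and $b$ the number of nonnegative gains. Term $a$ of \eqref{eq:sorted} is at most zero while $d_{(a)}>0$, so $s_a\le Jq$. Some term $n$ equals zero. It has $d_{(n)}\ge0$, so $n\le b$, and it has $s_n\ge Jq$. Therefore
\begin{equation}
\label{eq:bracket}
s_a\le Jq\le s_b.
\end{equation}

The sequence $s_m$ strictly increases, in steps smaller than 1. By \eqref{eq:bracket}, a term nearest to $Jq$ must satisfy
\[
a\le m\le b\qquad\text{and}\qquad|s_m-Jq|\le1/2.
\]
The second property says that $q^*=s_m/J\in(0,1]$ is within $1/(2J)$ of $q$. The first says that $d_i\ge0$ on $A_m$ and $d_i\le0$ off $A_m$. By Lemma~\ref{lem:two}, each $x_i$ in Algorithm~\ref{alg} maximizes $f_i$. By Lemma~\ref{lem:lagrange}, the weights $x/q^*$ are optimal at level $q^*$.

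\paragraph{Cost.} Evaluating \eqref{eq:sorted} takes $O(J)$ steps for the $u_i$ and $d_i$, one sort, and one cumulative sum. The algorithm makes a single line search on $F$, followed by one more pass of the same kind. The cost is $O(J\log J)$. \qed

\subsection{Proof of Proposition \ref{prop:finite} - Finite precision}

Let $x_i(\lambda)$ equal 1 if $d_i(\lambda)\ge0$, and $u_i(\lambda)$ otherwise. This maximizes $f_i$, and the vector $x(\lambda)$ costs $O(J)$ steps. Its sum is $J$ at $\lambda=0$, and is less than $Jq$ at $\lambda=1/q$. After $\lceil\log_2\{1/(q\varepsilon)\}\rceil$ bisections we have $\lambda_0<\lambda_1\le\lambda_0+\varepsilon$ with
\[
\sum_i x_i(\lambda_0)\ge Jq>\sum_i x_i(\lambda_1).
\]
Change $x(\lambda_0)$ into $x(\lambda_1)$ one coordinate at a time. Each change moves the sum by less than 1. So some vector $x$ along the way has a sum $Jq^*>0$ within $1/2$ of $Jq$.

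Let $y\in[0,1]^J$ have the same sum as $x$. Each $x_i$ maximizes $f_i$ for one of the multipliers $\lambda_0,\lambda_1$. Since $|y_i-x_i|\le1$, it follows that
\[
g_i(y_i)-g_i(x_i)\le\lambda_0(y_i-x_i)+\varepsilon.
\]
Averaging over $i$ proves the claim for the weights $x/q^*$. \qed

\subsection{Proofs of the practical remarks}
\label{sec:pf_remarks}

\textbf{(1)} If no gain vanishes, then $a=b$, and \eqref{eq:bracket} gives $q^*=q$. Under the condition of Theorem~\ref{thm:small}, every $\lambda<1$ has $u_i(\lambda)>u_i(1)$, and so $F(\lambda)\ge\sum_i u_i(\lambda)-Jq>0$. Any zero is then at least 1. There $a=b=0$, so $\sum_i u_i(\lambda)=Jq$.

\medskip\noindent
\textbf{(2)} Let $\sigma_i=0$, so that $g_i'\{\Phi(z)\}=\exp(\eta_iz-\eta_i^2/2)$. If $\eta_i<0$, then $f_i$ is concave, and we take its maximizer $u_i(\lambda)=\Phi\{\eta_i/2+(\log\lambda)/\eta_i\}$, with $u_i(0)=1$. If $\eta_i\ge0$, then $f_i$ is convex, and we take $u_i=0$. In both cases $u_i$ is continuous, and Lemma~\ref{lem:two} holds with weak inequalities in \eqref{eq:bounds}. This still gives $F(0)\ge0\ge F(1/q)$, and \eqref{eq:bracket} at a zero. The steps of $s_m$ now lie in $[0,1]$, so we choose the nearest term among $a\le m\le b$. If the result is $q^*=0$, we return unit weights.

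\medskip\noindent
\textbf{(3)} Suppose that $d_i(\lambda)\le0$ and $\lambda'>\lambda$. At the multiplier $\lambda'$, the level $u_i(\lambda)<1$ is strictly better than 1, so $d_i(\lambda')<0$ by Lemma~\ref{lem:two}. Since $d_i(0)>0>d_i(1)$, the function $d_i$ has a single zero $k_i$, where it turns from positive to negative. Solve for these $J$ zeros.

By \eqref{eq:sorted}, $F\ge0$ is equivalent to $s_b\ge Jq$, and $F\le0$ to $s_a\le Jq$. Both can be tested in $O(J)$ steps without sorting. A binary search in the sorted list of $0,k_1,\ldots,k_J,1/q$ therefore finds neighbors $\lambda_0<\lambda_1$ with $F(\lambda_0)\ge0>F(\lambda_1)$ in $O(J\log J)$ steps. Put $A=\{i:k_i\ge\lambda_1\}$, so that $S_A(\lambda_1)<Jq$. If $S_A(\lambda_0)\le Jq$, then $F(\lambda_0)=0$. Otherwise $S_A(\lambda)=Jq$ has a solution in $(\lambda_0,\lambda_1)$. There $s_a=s_b=Jq$, so it is a zero of $F$.

\begin{thebibliography}{99}

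\bibitem[A\u{g}ral{\i} and Geunes(2009)]{agrali2009}
A\u{g}ral{\i}, S. and Geunes, J. (2009).
Solving knapsack problems with S-curve return functions.
\emph{European Journal of Operational Research}, 193:605--615.

\bibitem[Aubin and Ekeland(1976)]{aubin1976}
Aubin, J.-P. and Ekeland, I. (1976).
Estimates of the duality gap in nonconvex optimization.
\emph{Mathematics of Operations Research}, 1:225--245.

\bibitem[Dobriban(2016)]{dobriban2016}
Dobriban, E. (2016).
Weighted mining of massive collections of $p$-values by convex optimization.
arXiv:1603.05334.

\bibitem[Dobriban et~al.(2015)]{dobriban2015}
Dobriban, E., Fortney, K., Kim, S.~K., and Owen, A.~B. (2015).
Optimal multiple testing under a Gaussian prior on the effect sizes.
\emph{Biometrika}, 102:753--766. Our comparison is with the proof in arXiv:1504.02935.

\bibitem[Everett(1963)]{everett1963}
Everett, H. (1963).
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
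\emph{Operations Research}, 11:399--417.

\bibitem[Fravel et~al.(2022)]{fravel2022}
Fravel, J., Hildebrand, R., and Travis, L. (2022).
Continuous equality knapsack with probit-style objectives.
arXiv:2211.02237.

\bibitem[Patriksson and Str\"omberg(2015)]{patriksson2015}
Patriksson, M. and Str\"omberg, C. (2015).
Algorithms for the continuous nonlinear resource allocation problem---new implementations and numerical studies.
arXiv:1501.07035.

\bibitem[Roeder and Wasserman(2009)]{roeder2009}
Roeder, K. and Wasserman, L. (2009).
Genome-wide significance levels and weighted hypothesis testing.
\emph{Statistical Science}, 24:398--413.

\bibitem[Rubin et~al.(2006)]{rubin2006}
Rubin, D., Dudoit, S., and van der Laan, M. (2006).
A method to increase the power of multiple testing procedures through sample splitting.
\emph{Statistical Applications in Genetics and Molecular Biology}, 5, Article 19.

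\bibitem[Spj{\o}tvoll(1972)]{spjotvoll1972}
Spj{\o}tvoll, E. (1972).
On the optimality of some multiple comparison procedures.
\emph{Annals of Mathematical Statistics}, 43:398--411.

\bibitem[Sugeno(1974)]{sugeno1974}
Sugeno, M. (1974).
\emph{Theory of Fuzzy Integrals and Its Applications}.
PhD thesis, Tokyo Institute of Technology.

\bibitem[Torra and Narukawa(2008)]{torra2008}
Torra, V. and Narukawa, Y. (2008).
The $h$-index and the number of citations: two fuzzy integrals.
\emph{IEEE Transactions on Fuzzy Systems}, 16:795--797.

\bibitem[Udell and Boyd(2016)]{udell2016}
Udell, M. and Boyd, S. (2016).
Bounding duality gap for separable problems with linear constraints.
\emph{Computational Optimization and Applications}, 64:355--378. arXiv:1410.4158.

\bibitem[Westfall et~al.(1998)]{westfall1998}
Westfall, P.~H., Krishen, A., and Young, S.~S. (1998).
Using prior information to allocate significance levels for multiple endpoints.
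\emph{Statistics in Medicine}, 17:2107--2119.

\end{thebibliography}

\end{document}
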